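\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Id{\mathrm{Id}}
\def\tr{\mathrm{tr}}
\def\mypar#1{\medskip\noindent{\bf #1}}

\title{A Sharp Threshold for Collapse in Non-Contrastive\\ Self-Supervised Learning without Stop Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the encoder and predictor are linear, gradient flow on the non-contrastive objective with weight decay always collapses. This theorem of \citet{Tian21} and \citet{Ponce26} is a standard argument for using a {\em stop gradient} or an {\em exponential moving average}. We determine how far it extends to nonlinear predictors. For a predictor of degree $d$, collapse is certain when the correlation between the target code and any function of the source view is at most $2\sqrt d/(d+1)$. This constant is {\em optimal}, and it equals one only for $d=1$, the case of linear and ReLU predictors. At any larger correlation, we construct data on which plain gradient flow from a random initialization converges to a full-rank, whitened representation. We also construct an open set of distributions on which the usual roles are {\em reversed}: with high probability, plain gradient flow learns the signal, while the stop gradient and moving average procedures both collapse. Finally, replacing ReLU by a smooth activation in a wide predictor removes the guarantee of collapse on every generic finite training set that is not too small.
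\end{abstract}

\section{Introduction}
{\em Non-contrastive self-supervised learning} trains an encoder and a predictor so that the code of one view of a data point predicts the code of another \citep{BYOL20,SimSiam21,Bardes24}. The prediction error vanishes when all codes and predictions are zero, a failure known as {\em collapse}. Two common remedies change the dynamics and leave the objective alone. The {\em stop gradient} (SG) procedure does not differentiate the target code, and the {\em exponential moving average} (EMA) procedure computes it with a delayed copy of the encoder.

\citet{Ponce26} show that these procedures do not, in general, follow the gradient of any function. They also give a reason to accept this cost: in the linear case, the gradient flow of the original objective collapses for {\em all} data and {\em all} initializations (their Lemma 4.3). Predictors used in practice, however, are nonlinear.

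\mypar{Problem statement.}
We ask three questions. (a) For which predictors and data must the plain gradient flow collapse? (b) When it need not, does it find a good representation from a random start? (c) Are SG and EMA always at least as safe from collapse as the flow they replace?

\mypar{Main contributions.} Let $\rho_d=2\sqrt d/(d+1)$.
\begin{itemize}
\item[(1)] For a predictor of degree $d$ and any encoder with a linear last layer, the plain flow collapses whenever the predictability $\rho$ of the views is at most $\rho_d$ (Proposition~\ref{prop:collapse}).
\item[(2)] The constant $\rho_d$ cannot be increased for any homogeneous network of degree $d>1$, even with conditionally i.i.d.\ views (Proposition~\ref{prop:iid}). For polynomial predictors, which can represent the identity, we find data with full-rank local minima at every $\rho>\rho_d$, and the exact range of weight decays in which they persist (Proposition~\ref{prop:minima}).
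\item[(3)] The plain flow reaches these minima from a Gaussian initialization, except with a probability exponentially small in the embedding dimension (Proposition~\ref{prop:random}).
\item[(4)] There are data on which the plain flow succeeds in this sense while SG and EMA collapse from every initialization. For random initializations, this reversal holds on an open set of distributions (Proposition~\ref{prop:reversal}).
\item[(5)] With a wide GELU, SiLU or tanh predictor and small weight decay, the plain flow avoids total collapse on generic finite data (Proposition~\ref{prop:smooth}). With ReLU it never does.
\end{itemize}
The proofs are collected in Section~\ref{sec:proofs}.

\subsection{Related work}
\citet{SimSiam21} observe that removing the stop gradient from SimSiam reduces its accuracy to chance. \citet[Theorem 2]{Tian21} prove collapse in a linear model, and \citet{Ponce26} remove the assumptions on the data. \citet{Halvagal23} reach the same conclusion for the Euclidean loss and a closed-form linear predictor. In the free-embedding model of \citet{Yao26}, gradient flow without weight decay keeps classes apart on perfectly consistent data, but any positive fraction of inconsistent samples causes collapse. The minima constructed here withstand both weight decay and a fixed amount of noise.

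Other work studies the collapsed state itself. \citet{Arbel26} show that it is stable under SG with an optimal linear predictor, and they design a different objective for which it is unstable. \citet{Costa26} describe growth and collapse through a spectral ratio. \citet{Chaudhry26} shows that the curvature of a projection head can destabilize collapse when the gradient of the loss does not vanish there. Our mechanism is different: collapse remains the strict global minimum, and a barrier separates it from the trajectory. We know of no earlier sharp threshold for the unmodified objective with a nonlinear predictor, and no earlier example of the reversal in (4).

Several tools are borrowed. Deriving balance laws from homogeneity is standard \citep{Du18,Kunin21}. The convexity argument for Proposition~\ref{prop:minima} is in the spirit of \citet{Kempf79}, and the first phase in the proof of Proposition~\ref{prop:smooth} follows analyses of overparameterized training \citep{Du19,Oymak19}.

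\section{Problem setting}
The views $x,y$ lie in $\RR^m$. The encoder $f_\theta(x)=A\phi_\vartheta(x)\in\RR^n$ has parameters $\theta=(A,\vartheta)$, and it is {\em linear} when $f_\theta(x)=Ax$. The predictor is $g_\psi:\RR^n\to\RR^n$. Norms are Euclidean or Frobenius unless marked otherwise. For $\omega=(\theta,\psi)$ and $\lambda>0$, the objective of \citet{Ponce26} is
\begin{equation}
\bar E(\omega)=L(\omega)+\tfrac\lambda2\|\omega\|^2,\qquad
L(\omega)=\tfrac12\EE\|g_\psi(f_\theta(x))-f_\theta(y)\|^2.
\end{equation}
The {\em plain flow} is $\dot\omega=-\nabla\bar E(\omega)$. We assume that derivatives and expectations can be exchanged, which is automatic in all our examples.

For a linear encoder, let $\bar F(A,\psi,C)$ be $\bar E$ with the target $Ay$ replaced by $Cy$. The {\em EMA flow} with parameter $\alpha<1$ is
\begin{equation}
\dot A=-\nabla_A\bar F,\qquad \dot\psi=-\nabla_\psi\bar F,\qquad \dot C=(1-\alpha)(A-C).
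\end{equation}
The {\em SG flow} consists of the first two equations, evaluated at $C=A$.

\begin{definition}
The {\em predictability} of the views is the least $\rho\in[0,1]$ such that
$\EE\|\EE[f_\theta(y)\mid x]\|^2\le\rho^2\,\EE\|f_\theta(y)\|^2$ for all $\theta$.
\end{definition}

\begin{definition}
A predictor has {\em degree} $d\ge1$ if, for some diagonal matrix $D\succeq0$,
\begin{equation}
J_zg_\psi(z)\,z+J_\psi g_\psi(z)\,D\psi=d\,g_\psi(z)\quad\text{for all }z,\psi.
\label{eq:euler}
\end{equation}
\end{definition}

Our main example is the {\em polynomial predictor}
\begin{equation}
g_\psi(z)=B_1z+B_2z^{\otimes2}+\dots+B_dz^{\otimes d},\qquad B_j\in\RR^{n\times n^j},
\label{eq:poly}
\end{equation}
for which $D=d-j$ on $B_j$. Taking $d=1$ gives the linear case of \citet{Ponce26}.

A multilayer perceptron with $l$ hidden layers and activation $\max(t,0)^a$, $a\ge1$, has degree $a^l$. Here $D$ is $0$ on the weights and $a^{i-1}$ on the bias of layer $i$. In particular, ReLU networks of any depth have degree one. For them, Eq.~(\ref{eq:euler}) holds for the Jacobians computed by backpropagation, whatever derivative is assigned at $0$, and trajectories are understood as absolutely continuous solutions.

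\section{An optimization perspective}
\subsection{Collapse below the threshold}
\begin{proposition}\label{prop:collapse}
If the predictor has degree $d$ and $\rho\le\rho_d$, every trajectory of the plain flow satisfies
\[
\|A_t\|^2\le e^{-2\lambda t}\big(\|A_0\|^2+\psi_0^TD\psi_0\big).
\]
\end{proposition}

Since $\rho_1=1$, the linear theorem extends to all ReLU predictors and all data. It is also a borderline case: $\rho_2^2=8/9$, $\rho_3^2=3/4$, and $\rho_d\to0$.

An encoder that can output a nonzero constant has $\rho=1$. A centered variant covers this case. If the predictor is given an additional unpenalized output bias, then every critical point has $A=0$ as soon as the {\em maximal correlation} of the views (the supremum of the correlation between a function of $x$ and a function of $y$) is at most $\rho_d$.

\subsection{Nontrivial minima above the threshold}
Call a continuous predictor {\em homogeneous of degree $d$} if it is not identically zero, its last layer is linear, and $g_{t\psi}(sz)=t^qs^dg_\psi(z)$ for some $q>0$ and all $s,t\ge0$. Bias-free networks with squared ReLU or bilinear units are examples. They satisfy Eq.~(\ref{eq:euler}) with $D=0$.

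\begin{proposition}\label{prop:iid}
Take a linear encoder, any homogeneous predictor of degree $d>1$, any $\lambda>0$ and any $\rho\in(\rho_d,1]$. There are scalar views, obtained by masking a common input independently, with predictability less than $\rho$, for which $\bar E$ has a local minimum with $A\ne0$. The same holds in the centered variant.
\end{proposition}

These minima have rank one, and the predictor cannot represent the identity. The next construction removes both restrictions. {\em Until Section~\ref{sec:smooth}, the encoder is linear and the predictor is given by Eq.~(\ref{eq:poly}) with $d\ge2$.} For $m>d$ and $\rho\in(0,1]$, let $x$ and $\zeta$ be independent standard Gaussian vectors in $\RR^m$, and set
\begin{equation}
y=\rho\,h(x)+\sqrt{1-\rho^2}\,\zeta,\qquad h_i(x)=x_{i+1}x_{i+2}\cdots x_{i+d},
\label{eq:data}
\end{equation}
with indices modulo $m$. The monomials $h_i$ are orthonormal, so both views have identity covariance and the predictability is exactly $\rho$. Define
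\begin{equation}
\chi(w)=dw^2-(d+1)\rho w+1+\lambda.
\label{eq:chi}
\end{equation}
Its minimum is $1+\lambda-\rho^2/\rho_d^2$, attained at $w_0=(d+1)\rho/(2d)$. Both $\chi(0)$ and $\chi(\rho)$ are positive. When the minimum is negative, $\chi$ therefore has roots $0<w_-<w_0<w_+<\rho$, and we put
\[
s_\pm=\Big(\frac{\lambda\,w_\pm}{d!\,(\rho-w_\pm)}\Big)^{1/d}.
\]

\begin{proposition}\label{prop:minima}
Consider the data of Eq.~(\ref{eq:data}), with $n\ge m$.
\begin{itemize}
\item[(a)] If $\rho^2<\rho_d^2(1+\lambda)$, then $A_t\to0$ on every trajectory of the plain flow.
\item[(b)] If $\rho^2>\rho_d^2(1+\lambda)$, then $\bar E$ attains its infimum over the open set $\{A^TA\succ s_-\Id\}$. The minimizers are exactly the pairs with $A^TA=s_+\Id$ and $\psi=\arg\min\bar E(A,\cdot)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof sketch]
Shrinking the codes by a factor $t<1$ preserves the relative accuracy of the prediction only if $B_d$ grows by $t^{1-d}$. For $d>1$, weight decay on the predictor thus opposes collapse. Along $A^TA=s\Id$, the derivative of the objective minimized over $\psi$ has the sign of $\chi$. All coordinates carry equal weight as inputs and as outputs of $h$, and convexity then rules out anisotropic descent.
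\end{proof}

The codes need not be small. For $d=2$, $\rho=1$ and $\lambda=0.045$, their variance is $s_+\approx0.65$ in each of $m$ directions.

\section{A dynamical system perspective}
\subsection{Convergence from a random initialization}
Fix $\beta\ge3$. In the {\em Gaussian initialization with gain $\delta$}, all entries are independent and centered, with variance $\beta^2/n$ in $A_0$ and $\delta^2/n^j$ in $B_{j,0}$. For EMA we take $C_0=A_0$. Two distributions of $(x,y)$ are {\em $\delta$-close} if their moments of order at most $2d$ differ by at most $\delta$. A sufficiently large sample is thus close to its population with high probability.

\begin{proposition}\label{prop:random}
Suppose that $\lambda\le1$ and $\rho^2>\rho_d^2(1+2\lambda)$, and let $\varepsilon>0$. There are $\delta_0,c,K>0$, independent of $n\ge m$, such that the Gaussian initialization with any gain $\delta\le\delta_0$ has the following properties with probability at least $1-Ke^{-cn}$.
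\begin{itemize}
\item[(a)] On the data of Eq.~(\ref{eq:data}), the plain flow converges to a local minimum with $A^TA=s_+\Id$.
\item[(b)] On all $\delta_0$-close data, it converges to a point with $\|A^TA-s_+\Id\|\le\varepsilon$.
\end{itemize}
\end{proposition}

The hypothesis holds for every $\rho>\rho_d$ once $\lambda$ is small. The threshold is therefore optimal even for generic data and random initializations.

\subsection{The SG and EMA algorithms vs the plain flow}
Take $(x,y)$ from Eq.~(\ref{eq:data}) and an independent standard Gaussian vector $\eta\in\RR^m$. Define views in $\RR^{2m}$ by
\begin{equation}
\hat x=(x,\;x),\qquad \hat y=(y,\;\nu\eta-y).
\label{eq:lift}
\end{equation}
The second block is an unreliable copy of the first: in the target view, it changes sign and is buried in noise. Write $A=(A_1\ A_2)$ accordingly, so that the source code is $(A_1+A_2)x$.

\begin{proposition}\label{prop:reversal}
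Under the hypotheses of Proposition~\ref{prop:random}, fix $\alpha<1$ and take $\nu$ large enough. The views of Eq.~(\ref{eq:lift}) have predictability $\rho$, and the following hold for $n\ge2m$.
\begin{itemize}
\item[(a)] The SG and EMA flows converge to zero from every initialization.
\item[(b)] There are $\delta_0,c,K>0$, independent of $n$, such that the Gaussian initialization with any gain $\delta\le\delta_0$ has the following property with probability at least $1-Ke^{-cn}$. On all $\delta_0$-close data, the SG and EMA flows converge to zero, whereas the plain flow converges to a point with
\[
\|(A_1+A_2)^T(A_1+A_2)-s_+\Id\|\le\varepsilon,\qquad\|A_2\|\le\varepsilon.
\]
\end{itemize}
\end{proposition}

The gradient through the target is what tells the encoder to ignore the second block. Without it, the two blocks end up with equal weights and the signal cancels in the target. Hence the avoidance of collapse ``in general'' in \citet[Proposition 3.1]{Ponce26} cannot be strengthened to a guarantee for trajectories on all generic data, even on data where the plain flow succeeds.

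\subsection{Smooth activations vs ReLU}\label{sec:smooth}
Now let $g_\psi(z)=V\sigma(Wz+b)+b'$ have $k$ hidden units, where $\sigma$ is $C^2$ and not affine, with $\sigma'$ and $\sigma''$ bounded. This includes GELU, SiLU, softplus and tanh. Initialize $b'=0$, and draw all other predictor entries independently, from $N(0,1)$ for $W,b$ and from $N(0,1/k)$ for $V$. The encoder is linear.

\begin{proposition}\label{prop:smooth}
Let the data be uniform on $N$ pairs such that the vectors $(1,x_i,y_i)$ span $\RR^{2m+1}$. Fix $A_0$ such that the codes $A_0x_i$ are distinct, and let $\varepsilon>0$. There is $c_0>0$ such that, for all large $k$, with probability at least $1-\varepsilon$, the plain flow satisfies
\[
\inf_{t\ge0}\|A_t\|\ge c_0k^{-3/2}\quad\text{for every }\lambda\in(0,c_0k^{-4}].
\]
\end{proposition}

The assumptions hold for almost every training set and almost every $A_0$ when $N\ge2m+1$. With ReLU in place of $\sigma$, Proposition~\ref{prop:collapse} gives $A_t\to0$ for every $\lambda>0$.

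\section{Conclusions}
The linear collapse theorem extends to predictors of degree $d$ up to predictability $2\sqrt d/(d+1)$, and no further. Above this value, weight decay alone can sustain a full-rank representation, and a stop gradient can cause the collapse it is meant to prevent.

These results concern the squared loss in continuous time, without normalization layers. The full-rank examples use views with different distributions. Proposition~\ref{prop:smooth} excludes total collapse only, and says nothing about the rank or usefulness of the codes. Whether natural data give rise to useful minima of this kind remains open.

\section{Proofs}\label{sec:proofs}
The positive constants $K$ and $c$ may change from line to line. We use five classical facts.
\begin{itemize}
\item[(F1)] If $x$ is standard Gaussian, then $\EE\|\sum_{j\le d}M_jx^{\otimes j}\|^2\ge d!\,\|M_d^{\rm sym}\|^2$, where each row of $M_d$ is symmetrized as a tensor. The right side is the squared norm of the projection on the $d$th Wiener chaos \citep{Janson97}.
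\item[(F2)] A bounded trajectory of the gradient flow of a polynomial converges to a critical point \citep{Loj84}.
\item[(F3)] A real polynomial has finitely many critical values \citep{BCR98}.
\item[(F4)] With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ \citep{DS01}.
\item[(F5)] If $\sigma$ is continuous and not a polynomial, the functions $z\mapsto\sigma(w\cdot z+b)$ span a dense subspace of the continuous functions on any compact set \citep{Leshno93}.
\end{itemize}
For polynomial predictors, (F2) applies to every trajectory of the plain flow, since $\bar E\ge\lambda\|\omega\|^2/2$.

\subsection*{Proof of Proposition~\ref{prop:collapse}}
Let $u=g_\psi(f_\theta(x))$, $v=f_\theta(y)$ and $\Phi=\|A\|^2+\psi^TD\psi$. By Eq.~(\ref{eq:euler}), the derivative of $u-v$ in the direction $(A,0,D\psi)$ is $d\,u-v$. Writing $|\cdot|$ for the $L^2$ norm, we obtain
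\begin{equation}
\tfrac12\dot\Phi=-\EE\langle u-v,\,d\,u-v\rangle-\lambda\Phi
\le-\big(d|u|^2-(d+1)\rho|u||v|+|v|^2\big)-\lambda\Phi,
\label{eq:lyap}
\end{equation}
because $\EE\langle u,v\rangle=\EE\langle u,\EE[v\mid x]\rangle\le\rho|u||v|$. Since $d|u|^2+|v|^2\ge2\sqrt d\,|u||v|$, the bracket is nonnegative when $\rho\le\rho_d$. Hence $\Phi_t\le e^{-2\lambda t}\Phi_0$.

In the centered variant, the residual has zero mean at a critical point. The equality in Eq.~(\ref{eq:lyap}) then holds with $\dot\Phi=0$ and with $u,v$ replaced by their centered versions. The same bound, with the maximal correlation in place of $\rho$, gives $\Phi=0$. \hfill\qed

\subsection*{Proof of Proposition~\ref{prop:iid}}
Choose $\rho'\in(\rho_d,\rho)$. The input equals $R$ with probability $p/\rho'$ and is zero otherwise. Each view independently keeps it with probability $\rho'$ and is zero otherwise. Then $\Pr(x=R)=p$ and $\Pr(x=y=R)=p\rho'$. The squared predictability is $\rho'^2+p(1-\rho')^2/(1-p)$, which is less than $\rho^2$ for small $p$. With $z=RA\in\RR^n$ and $\lambda'=\lambda/(pR^2)$,
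\begin{equation}
2\bar E=p\big(\|g_\psi(z)\|^2-2\rho'\langle g_\psi(z),z\rangle+(1+\lambda')\|z\|^2\big)+\lambda\|\psi\|^2.
\label{eq:mask}
\end{equation}
In this proof, $\chi$ is the polynomial of Eq.~(\ref{eq:chi}) with parameters $(\rho',\lambda')$. For large $R$ it has roots $0<w_-<w_+$.

Let $\kappa>0$ be the maximum of $\|g_\psi(z)\|$ over unit vectors $\psi,z$. After applying an orthogonal map to the last layer, we have unit vectors $\psi_0,z_0$ with $g_{\psi_0}(z_0)=\kappa z_0$.

Consider the open set where $z\ne0$ and $w=\langle g_\psi(z),z\rangle/\|z\|^2$ exceeds $w_-$, and put $a=\|z\|w^{-1/(d-1)}$. We have $w\|z\|\le\|g_\psi(z)\|\le\kappa\|\psi\|^q\|z\|^d$, so
\[
2\bar E\ge p\,a^2\pi(w)+\lambda(\kappa a^{d-1})^{-2/q},\qquad
\pi(w)=w^{2/(d-1)}(w^2-2\rho'w+1+\lambda')>0.
\]
For every $(a,w)$, equality holds at suitable positive multiples of $z_0$ and $\psi_0$. Now
\[
\pi'(w)=\tfrac2{d-1}\,w^{2/(d-1)-1}\chi(w),
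\]
so $w_+$ minimizes $\pi$ on $(w_-,\infty)$. At $w=w_+$, the lower bound tends to infinity as $a\to0$ or $a\to\infty$. Thus $\bar E$ attains its infimum over the open set, which gives a local minimum with $A\ne0$.

With an unpenalized output bias, minimizing over that bias gives Eq.~(\ref{eq:mask}) with $p$ replaced by $p(1-p)$ and $\rho'$ by $(\rho'-p)/(1-p)$. The latter is the maximal correlation of these binary views. It lies in $(\rho_d,\rho)$ for small $p$, and the same argument applies. \hfill\qed

\subsection*{Proof of Proposition~\ref{prop:minima}}
For (a), choose $\lambda'\in[0,\lambda)$ with $\rho^2\le\rho_d^2(1+\lambda')$. Here $|v|^2=\|A\|^2\le\Phi$. Moving $\lambda'|v|^2$ into the bracket of Eq.~(\ref{eq:lyap}) makes it nonnegative, so $\dot\Phi\le-2(\lambda-\lambda')\Phi$. We prove (b) in four steps.

\mypar{The tensor of $h$.}
Write $h(x)=Hx^{\otimes d}$, where $H_{iJ}=1/d!$ if the tuple $J$ is an ordering of $\{i+1,\dots,i+d\}$, and $H_{iJ}=0$ otherwise. These $m$ sets are distinct, and every index belongs to $d$ of them. Therefore
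\begin{equation}
d!\sum_JH_{iJ}H_{i'J}=\delta_{ii'},\qquad
d!\sum_{i,J'}H_{i,(l,J')}H_{i,(l',J')}=\delta_{ll'},
\label{eq:balanced}
\end{equation}
where $J'$ ranges over $(d-1)$-tuples. For any orthogonal $O$, the matrix $\tilde H=O^THO^{\otimes d}$ also has symmetric rows and satisfies both identities.

\mypar{A lower bound on $\bar E$.}
Let $S=A^TA$ and $B=B_d^{\rm sym}$, so that $\|B\|\le\|\psi\|$. Applying (F1) to $g_\psi(Ax)-\rho Ah(x)$ gives
\[
2\bar E\ge(1-\rho^2+\lambda)\,\tr S+d!\,\|BA^{\otimes d}-\rho AH\|^2+\lambda\|B\|^2.
\]
Minimizing the right side over all matrices $B$ is a ridge regression. It yields, for every $n$ and $\psi$,
\begin{equation}
2\bar E\ge G(S):=(1-\rho^2+\lambda)\,\tr S+\rho^2d!\;\tr\Big(SH\big(\Id+\tfrac{d!}\lambda S^{\otimes d}\big)^{-1}H^T\Big).
\label{eq:G}
\end{equation}

\mypar{Isotropic encoders.}
We have $G(s\Id)=m\varphi(s)$, where
\[
\varphi(s)=s\,(1+\lambda-\rho\,w(s)),\qquad w(s)=\frac{\rho\,d!\,s^d}{\lambda+d!\,s^d}.
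\]
From $sw'=d\,w(1-w/\rho)$ we get $\varphi'(s)=\chi(w(s))$. The function $w$ is increasing and $w(s_\pm)=w_\pm$. Hence $s_+$ is the unique minimizer of $\varphi$ on $(s_-,\infty)$.

The bound is attained on isotropic encoders. For $U\in\RR^{n\times m}$ with $U^TU=\Id$, consider the plane
\begin{equation}
A=aU,\qquad B_d=b\,UH(U^T)^{\otimes d},\qquad B_j=0\quad(j<d).
\label{eq:plane}
\end{equation}
On it, $2\bar E=m[(ba^d-\rho a)^2+(1-\rho^2+\lambda)a^2+\lambda b^2/d!]$, whose minimum over $b$ is $m\varphi(a^2)$.

\mypar{General encoders.}
Let $S=O\,\mathrm{diag}(s_1,\dots,s_m)\,O^T\succ s_-\Id$. Put $p_{iJ}=d!\,\tilde H_{iJ}^2$, and let $s_J=(s_{j_1}\cdots s_{j_d})^{1/d}$, which exceeds $s_-$. By Eq.~(\ref{eq:balanced}), $\sum_Jp_{iJ}=1$ for each $i$, and
\[
\sum_{i,J}p_{iJ}\log s_i=\sum_l\log s_l=\sum_{i,J}p_{iJ}\log s_J.
\]
Using $t\ge1+\log t$, we conclude that
\[
G(S)=\sum_{i,J}p_{iJ}\frac{s_i}{s_J}\varphi(s_J)
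\ge\varphi(s_+)\sum_{i,J}p_{iJ}\Big(1+\log\frac{s_i}{s_J}\Big)=m\varphi(s_+).
\]
Equality forces $s_i=s_J=s_+$ whenever $p_{iJ}>0$, and so $S=s_+\Id$. The minimum of $\bar E$ on the open set is therefore $E_*:=m\varphi(s_+)/2$, with the stated minimizers. \hfill\qed

\subsection*{Proof of Proposition~\ref{prop:random}}
We first prove a perturbation lemma that is uniform in $n$ and valid for any data with finite moments of order $2d$. With $r=g_\psi(Ax)-Ay$,
\begin{equation}
\nabla_AL=\EE[J_zg_\psi(Ax)^Tr\,x^T-r\,y^T],\qquad
\nabla_{B_j}L=\EE[r\,((Ax)^{\otimes j})^T].
\label{eq:grads}
\end{equation}
For $U^TU=\Id$, the map $\iota_U:(A,B_j)\mapsto(UA,\,UB_j(U^T)^{\otimes j})$ embeds the parameter space for $n=m$ isometrically in that for general $n$. It preserves $\bar E$ and $A^TA$, and by Eq.~(\ref{eq:grads}) it maps trajectories to trajectories. The {\em reference trajectory} $\omega^0_t$, started at $(\beta U,0)$, is thus independent of $n$ and $U$ up to these isometries.

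A {\em trap} is a pair $(\mathcal N,\ell)$, with $\mathcal N$ an open set of symmetric matrices, such that $\bar E\ge\ell$ whenever $A^TA\in\partial\mathcal N$, for all $n$ and $\psi$. A point is {\em in the trap} if $A^TA\in\mathcal N$ and $\bar E<\ell$.

\begin{lemma}\label{lem:trap}
Suppose that $\omega^0_T$ is in a trap. There is $\delta>0$, independent of $n$, with the following property. Run the plain flow on $\delta$-close data, from a point with $\|A_0-\beta U\|\le\delta$ and $\max_j\|B_{j,0}\|_{\rm op}\le\delta$. Then $\tilde\omega_t=(A_t,\psi_t-e^{-\lambda t}\psi_0)$ is in the trap for all $t\ge T$.
\end{lemma}
\begin{proof}
Primes refer to the perturbed data. We work in a ball $\|\omega\|\le\varrho$ with $\lambda\varrho^2/2>\bar E(\omega_0^0)+1$.

The loss $L$ is a linear combination, with moments as coefficients, of inner products among the vectors $Ae_i$ and $B_j(Ae_{i_1}\otimes\dots\otimes Ae_{i_j})$. The number of terms depends only on $m$ and $d$. Each term is the diagonal of a multilinear form in $\omega$ of norm at most one. On the ball, $\bar E$ and $\nabla\bar E$ are therefore $K$-Lipschitz, and they differ from $\bar E'$ and $\nabla\bar E'$ by at most $K\delta$, with $K$ independent of $n$.

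The curve $\tilde\omega$ starts at $(A_0,0)$ and satisfies
\[
\dot{\tilde\omega}_t=-\nabla\bar E'(\tilde\omega_t)+\Delta_t,\qquad
\Delta_t=\nabla L'(\tilde\omega_t)-\nabla L'(\omega_t).
\]
Passing from $\tilde\omega_t$ to $\omega_t$ changes $r$ by at most $\delta e^{-\lambda t}\sum_j\|Ax\|^j$. It changes $J_zg$ by at most $\delta e^{-\lambda t}\sum_jj\|Ax\|^{j-1}$ in operator norm. By Eq.~(\ref{eq:grads}), $\|\Delta_t\|\le K\delta e^{-\lambda t}$ while $\tilde\omega$ is in the ball. Since $\frac d{dt}\bar E'(\tilde\omega_t)\le\|\Delta_t\|^2/4$, we have, until it leaves the ball,
\begin{equation}
\bar E(\tilde\omega_t)\le\bar E(\tilde\omega_s)+K\delta\qquad(s\le t).
\label{eq:almost}
\end{equation}
For small $\delta$, taking $s=0$ shows that it never leaves. Gronwall's inequality gives $\|\tilde\omega_T-\omega^0_T\|\le K_T\delta$. For small $\delta$, it follows that $A_T^TA_T\in\mathcal N$, and Eq.~(\ref{eq:almost}) with $s=T$ gives $\bar E(\tilde\omega_t)<\ell$ for all $t\ge T$. Hence $A_t^TA_t$ cannot reach $\partial\mathcal N$.
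\end{proof}

\mypar{The reference trajectory.}
Return to the data of Eq.~(\ref{eq:data}). On the plane of Eq.~(\ref{eq:plane}), put $w=ba^{d-1}$. Then
\[
\EE[r\mid x]=a(w-\rho)Uh(x),\quad J_zg_\psi(Ax)=w\,U\,Jh(x)\,U^T,\quad \EE[ry^T]=a(\rho w-1)U.
\]
Independence of the coordinates of $x$ gives $\EE[Jh^Th\,x^T]=d\,\Id$. It also shows that $\EE[h\,(x^{\otimes j})^T]$ equals $0$ for $j<d$ and $d!\,H$ for $j=d$. By Eq.~(\ref{eq:grads}), the plane is invariant, with
\[
\dot a=-a\chi(w),\qquad\dot b=d!\,a^{d+1}(\rho-w)-\lambda b.
\]
In terms of $\tau=d!\,a^{2d}$, this reads
\begin{equation}
\dot\tau=-2d\,\tau\chi(w),\qquad
\dot w=\tau(\rho-w)-w\,[\lambda+(d-1)\chi(w)].
\label{eq:planar}
\end{equation}
Initially $w=0$ and $\tau=d!\,\beta^{2d}>36d$. Note that $w$ cannot become negative.

For $0\le w\le w_0$ we have $\chi(w)\le2$ and $\rho-w\ge w_0/3$. Hence $\dot\tau\ge-4d\tau$ and $\dot w\ge w_0(\tau/3-2d)$. As long as $\tau\ge12d$ as well, we get $\dot w\ge w_0\tau/6$, so $\tau+24d\,w/w_0$ does not decrease. This keeps $\tau$ strictly above $12d$ until $w$ reaches $w_0$, which therefore happens in finite time.

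The hypothesis gives $\chi(w_0)<-\lambda$. Thus $\dot w>0$ whenever $w=w_0$, and $w\ge w_0$ from then on. By (F2), $(a,b)$ converges to an equilibrium. There $ba^{d-1}\ge w_0$, so $a\ne0$ and $\chi(w)=0$, which forces $w=w_+$. Equation~(\ref{eq:planar}) then gives $a^2=s_+$. Since $b$ is optimal at the limit, $\bar E(\omega_t^0)\to E_*$.

\mypar{Conclusion.}
Let $\mathcal N$ be a ball about $s_+\Id$, of radius at most $\varepsilon$, with closure in $\{S\succ s_-\Id\}$. By the previous proof, $\min_{\partial\mathcal N}G>2E_*$. By Eq.~(\ref{eq:G}), $(\mathcal N,\ell)$ is a trap for every $\ell>E_*$ close enough to $E_*$, and the reference trajectory enters it.

Every critical point lies in the image of some $\iota_U$. Indeed, choose $U$ so that $\Pi=UU^T$ satisfies $\Pi A=A$. Replacing each $B_j$ by $\Pi B_j\Pi^{\otimes j}$ does not increase $\bar E$, and $\bar E(A,\cdot)$ is strictly convex, so this replacement changes nothing at a critical point. By (F3), the critical values for all $n$ lie in one finite set. Choose $\ell$ so that $(E_*,\ell]$ contains none of them.

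Take $U$ to be the polar factor of $A_0$. For small $\delta_0$, (F4) shows that the hypotheses of Lemma~\ref{lem:trap} hold with probability at least $1-Ke^{-cn}$. By (F2), $\omega_t$ converges to a critical point, which is also the limit of $\tilde\omega_t$. At this point $A^TA\in\overline{\mathcal N}$, which proves (b). For the unperturbed data, its value lies in $[E_*,\ell]$ and must equal $E_*$. Proposition~\ref{prop:minima} then gives (a). \hfill\qed

\subsection*{Proof of Proposition~\ref{prop:reversal}}
We have $A\hat y=(A_1-A_2)y+\nu A_2\eta$. Its second moment is $\|A_1-A_2\|^2+\nu^2\|A_2\|^2$, and that of its conditional mean given $\hat x$ is $\rho^2\|A_1-A_2\|^2$. The predictability is therefore $\rho$.

\mypar{SG and EMA on the exact data.}
Since $\hat x=(x,x)$, the loss contributes equally to $\nabla_{A_1}\bar F$ and $\nabla_{A_2}\bar F$. Hence $A_1-A_2$ decays as $e^{-\lambda t}$, and $C_1-C_2$ decays exponentially in both flows. Let $\Phi=\|A\|^2+\sum_j(d+1-j)\|B_j\|^2$ and $u=g_\psi(A\hat x)$. The computation of Eq.~(\ref{eq:lyap}), with no derivative through the target, gives
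\[
\tfrac12\dot\Phi=-(d+1)\,\EE\langle u-C\hat y,u\rangle-\lambda\Phi
\le\tfrac{d+1}4\rho^2\|C_1-C_2\|^2-\lambda\Phi.
\]
Solutions thus exist for all time and $\Phi\to0$. It follows that $C\to0$, proving (a).

\mypar{SG and EMA on nearby data.}
We treat EMA; for SG, drop the variable $C$. The bounds on the vector field and on $\Delta_t$ in Lemma~\ref{lem:trap} hold on any fixed ball, with the vectors $Ce_i$ as targets. The EMA trajectory from $(\beta U,0,\beta U)$ on the exact data is again independent of $n$ up to isometry, and it tends to zero by (a).

The linear part of the field, $(-\lambda A,-\lambda\psi,(1-\alpha)(A-C))$, is strictly contracting in the norm
\[
\|(A,\psi,C)\|_*^2=\|A\|^2+\|\psi\|^2+\tfrac\lambda{1-\alpha}\|C\|^2.
\]
The remaining terms are at least quadratic, with bounds uniform in $n$ and in nearby data. Put $X_t=(A_t,\psi_t-e^{-\lambda t}\psi_0,C_t)$. There is a uniform $\varrho>0$ such that
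\[
\tfrac d{dt}\|X_t\|_*\le-c\|X_t\|_*+K\delta e^{-\lambda t}\quad\text{when }\|X_t\|_*\le\varrho.
\]
For data and initial points as in Lemma~\ref{lem:trap} and small $\delta$, Gronwall's inequality gives $\|X_T\|_*\le\varrho/2$ at some fixed time $T$. The last display then gives $X_t\to0$.

\mypar{A trap for the plain flow.}
Write $\bar E_\nu$ for the objective on the data of Eq.~(\ref{eq:lift}), and keep $\bar E$ for that of Eq.~(\ref{eq:data}). Then
\[
\bar E_\nu=\bar E_0+\tfrac{\nu^2}2\|A_2\|^2,\qquad \bar E_0((A_1\ 0),\psi)=\bar E(A_1,\psi).
\]
Let $(\mathcal N,\ell)$ be the trap of the previous proof, and let $T>0$ be a time at which $\omega^0_T$ is in it. If $\bar E_\nu<\ell$, then $\|\omega\|^2\le2\ell/\lambda$ and $\|A_2\|\le\sqrt{2\ell}/\nu$. The Lipschitz bounds then give $\bar E_\nu\ge\bar E(A_1+A_2,\psi)-K/\nu$, with $K$ independent of $n$ and $\nu$. Since $(A_1+A_2)^T(A_1+A_2)$ is a linear function of $A^TA$, the conditions
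\begin{equation}
(A_1+A_2)^T(A_1+A_2)\in\mathcal N,\qquad\bar E_\nu<\ell-K/\nu
\label{eq:trap2}
\end{equation}
define a trap for $\bar E_\nu$.

\mypar{Entering the trap.}
Start the plain flow of $\bar E_\nu$ at $A=\beta(U_1\ U_2)$, $\psi=0$, where $(U_1\ U_2)$ has orthonormal columns. Let $\omega^0$ be the reference trajectory of $\bar E$ from $(\beta U_1,0)$. As long as $\|\omega_t\|\le\sup_s\|\omega^0_s\|+\beta\sqrt m+1$, the equation $\dot A_2=-\nu^2A_2-\nabla_{A_2}\bar E_0$ gives
\[
\|A_2(t)\|\le\beta\sqrt m\,e^{-\nu^2t}+K/\nu^2.
\]
The pair $(A_1,\psi)$ follows the plain flow of $\bar E$ up to an error $K\|A_2(t)\|$, whose integral over $[0,T]$ is $O(\nu^{-2})$. By Gronwall's inequality, it stays within $O(\nu^{-2})$ of $\omega^0_t$. For large $\nu$, the assumed bound on $\|\omega_t\|$ therefore holds throughout $[0,T]$.

At time $T$ we have $\nu^2\|A_2\|^2\to0$ as $\nu\to\infty$, so $\bar E_\nu\to\bar E(\omega_T^0)<\ell$. Thus Eq.~(\ref{eq:trap2}) holds at time $T$ for large $\nu$. Fix such a $\nu$ with $\sqrt{2\ell}/\nu\le\varepsilon$. Lemma~\ref{lem:trap}, (F2) and (F4) complete the proof of (b). \hfill\qed

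\subsection*{Proof of Proposition~\ref{prop:smooth}}
Constants here are independent of $k$ and $\lambda$.

\mypar{Initialization.}
Let $Y$ be the $k\times N$ matrix with columns $\sigma(WAx_i+b)$. At initialization, $Y^TY/k$ converges in probability to the Gram matrix of the functions $(w,b)\mapsto\sigma(w\cdot A_0x_i+b)$ under the Gaussian measure. The activation is not a polynomial and the codes are distinct, so these functions are linearly independent by (F5). The law of large numbers and Markov's inequality now give, for large $k$ and with probability at least $1-\varepsilon$,
\[
Y^TY\succeq ck\,\Id,\qquad1\le\|\omega_0\|^2\le Kk,\qquad L(\omega_0)\le K.
\]
On the ball of radius $\varrho\le\min(1,\|A_0\|/2)$ about $\omega_0$, the matrix $Y$ changes by at most $K\varrho\sqrt k$. For a small constant $\varrho$, we thus have on this ball
\[
\|\nabla L\|^2\ge\|\nabla_VL\|^2\ge2\mu L,\qquad\text{with }\mu=ck.
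\]

\mypar{The loss decreases before the encoder moves.}
We may assume that $16\lambda\le\mu$. Let $T$ be the first time at which $2L\le\lambda\|\omega_0\|^2$ or the trajectory leaves the ball. Before $T$,
\[
\lambda\|\omega\|\le2\lambda\|\omega_0\|\le2\sqrt{2\lambda L}\le\tfrac12\|\nabla L\|.
\]
Hence $\dot L\le-\frac12\|\nabla L\|^2\le-\mu L$, so $T$ is finite. Also $\|\dot\omega\|\le\frac32\|\nabla L\|$, which gives $\frac d{dt}\sqrt{2L}\le-\frac13\sqrt\mu\,\|\dot\omega\|$. The path up to time $T$ has length at most $3\sqrt{2L(\omega_0)/\mu}$, which is less than $\varrho$ for large $k$.

The trajectory has therefore not left the ball. We get $\|A_t\|\ge\|A_0\|/2$ on $[0,T]$, and $2\bar E(\omega_T)\le5\lambda\|\omega_0\|^2$. Since $\bar E$ does not increase,
\begin{equation}
\|\omega_t\|^2\le Kk\quad\text{and}\quad 2L(\omega_t)\le K\lambda k\qquad(t\ge T).
\label{eq:late}
\end{equation}

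\mypar{The barrier.}
By the spanning assumption, there is $\gamma>0$ such that $\EE\|e+Mx-Ay\|^2\ge\gamma^2\|A\|^2$ for all vectors $e$ and matrices $M,A$. Taylor's formula gives
\[
\|g_\psi(z)-g_\psi(0)-J_zg_\psi(0)z\|\le\tfrac12\|\sigma''\|_\infty\|V\|\|W\|^2\|z\|^2.
\]
For $t\ge T$ and a constant $K_1$, we deduce that
\[
\sqrt{2L}\ge\gamma\|A\|-K_1k^{3/2}\|A\|^2.
\]
If $\|A_t\|$ were equal to $\gamma/(2K_1k^{3/2})$, we would have $2L\ge\gamma^4/(16K_1^2k^3)$. This contradicts Eq.~(\ref{eq:late}) when $\lambda\le c_0k^{-4}$ and $c_0$ is small. For large $k$, $\|A_T\|$ lies above this level, so $\|A_t\|$ stays above it for all $t\ge T$. Taking $c_0\le\gamma/(2K_1)$ finishes the proof. \hfill\qed

\end{document}
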